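\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\,\mathrm d}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ew}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\textup{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the identifiability of a L\'evy driven moving average process from a renewal sample without time stamps}
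\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy driven continuous time moving average process is observed along an independent renewal sequence. Only the values are recorded, in their order. Neither the sampling times nor the distribution of the waiting times is known. We prove that the values still determine the kernel and the law of the driving process, up to the unit of time, provided that arbitrarily short waiting times have positive probability. This holds for every non-Gaussian L\'evy process with moments of all orders if the kernel has a single highest peak, and for every non-Gaussian L\'evy process with finite variance if the kernel is causal, bounded and monotone. In the Gaussian case the autocovariance function is determined for every square integrable kernel. Under a strict monotonicity assumption the waiting time distribution is determined as well. The condition on short waiting times is necessary. As an application we obtain strongly consistent estimators.
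\end{abstract}

\noindent{\bf Mathematics subject classification:} 60G10, 60G51, 60K05, 62M09.\\

\noindent{\bf Key words:} aliasing, continuous time moving average process, identifiability, L\'evy process, renewal sampling, scenery reconstruction, unobserved sampling times.

\section{Introduction}

This paper asks how much of a L\'evy driven moving average process can be recovered from a renewal sample when the sampling times are lost. Let
\begin{align}\label{X}
X_t=\int_\R f(t-s)\rmd L_s\,,\quad t\in\R\,,
\end{align}
where $L$ is a two-sided L\'evy process with $\ew(L_1)=0$ and $0<\ew(L_1^2)<\infty$, and the \emph{kernel} $f$ is a non-zero element of $L^2(\R)$. We work with a measurable version of $X$. Let $W=(W_n)_{n\in\Z\setminus\{0\}}$ be i.i.d.\ waiting times with values in $(0,\infty)$ and law $\mu$, independent of $L$. Put $T_0:=0$, $T_n:=W_1+\dots+W_n$ and $T_{-n}:=-(W_{-1}+\dots+W_{-n})$ for $n\in\N$. The observations are
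\begin{align}\label{Y}
Y_n:=X_{T_n}\,,\quad n\in\Z\,.
\end{align}
We call the triple $(f,L,W)$ a \emph{model}. All three components are unknown.

Brandes and Curato \cite{BC}, extending Cohen and Lindner \cite{CL}, proved that the sample autocovariances of $Y$ are asymptotically normal. These statistics do not use the times $T_n$. For the Ornstein-Uhlenbeck (OU) kernel $\e^{-at}\ind{[0,\infty)}(t)$, the autocorrelations of $Y$ reveal only the number $\ew(\e^{-aW_1})$. Accordingly, the estimators of $a$ in \cite{BC} assume exponential waiting times, with a rate that is either known or estimated from the time stamps. This leads to the question whether such outside information is needed at all.

One ambiguity cannot be avoided. For every $c>0$ the \emph{rescaled model}
\begin{align}\label{scale}
\big(f(c\,\cdot),\ (L_{ct})_{t\in\R},\ W/c\big)
\end{align}
produces the same sequence $Y$. Moreover, the law of $X$ is unchanged if $f$ is shifted or a constant factor is moved from $f$ to $L$, and we remove this freedom by normalizing $f$. We show that for wide classes of models nothing else is lost, as long as
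\begin{align}\label{S}
P(W_1<\delta)>0\quad\text{for all }\delta>0\,.
\end{align}
More precisely, the law of $Y$ determines the following objects up to the constant $c$ in (\ref{scale}).
\begin{itemize}
\item[(A)] If $L$ has a Gaussian component, the autocorrelation function of $X$, for an arbitrary kernel. If $L$ is a Brownian motion, this gives the law of $X$ (Theorem \ref{thmA}).
\item[(B)] The kernel and the law of $L$, among all models in which $L$ has jumps and moments of all orders and $|f|$ has a single highest peak (Theorem \ref{thmB}).
\item[(C)] The kernel and the law of $L$, among all models in which $L$ has jumps and $f$ is causal, bounded and monotone (Theorem \ref{thmC}).
\end{itemize}
In each case $\mu$ is determined too under a strict monotonicity assumption, which is only piecewise in (A) and (B). If $\mu$ is known, then $c=1$. No moments or density are required of $W_1$, the sampling rate may be arbitrarily low, and $X$ may have long memory. Statements (A) and (B) fail for every $\mu$ that violates (\ref{S}), even when $\mu$ is known.

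The problem goes back to Shapiro and Silverman \cite{SS} and Beutler \cite{Beu}, who asked for which \emph{known} laws $\mu$ the autocovariances of $Y$ determine those of $X$. The exponential law has this property, but many laws satisfying (\ref{S}) do not, see Remark \ref{alias}. Srivastava and Sengupta \cite{SrS} showed that it always fails if the waiting times are bounded away from zero. By Corollary \ref{cor}, this is the only obstruction for Gaussian moving averages once the whole law of $Y$ is used. Much of the later theory, from Masry \cite{Mas} to the Whittle estimator of Bosserhoff, Francisci and Stelzer \cite{BFS}, uses the sampling times. For the sequence $Y$ itself there are mixing properties \cite{BCS}, limit theorems under long memory \cite{OP}, and estimators of the memory parameter \cite{OPR}. For scalar diffusions, independent random sampling preserves the eigenfunctions of the transition operator, so that spectral methods apply \cite{HST,CT}. Moving averages are in general not Markovian. We know of no earlier result that recovers their kernel and driving law when both the times and their distribution are unknown.

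The proofs of (A) and (B) have two steps. First we reweight the law of $Y$ by a function of $Y_0$, which leaves the sampling times unaffected. In the limit this gives the law of $(\theta(T_n))$ for a deterministic function $\theta$, namely the autocorrelation function or the kernel. The underlying fact, that sample paths take a non-random shape near a high value, is classical under specific tail assumptions, see Kac and Slepian \cite{KS}, Rootz\'en \cite{Roo} and Fasen \cite{Fas06}. We prove a version which needs no regularity of the tails. The second step recovers $\theta$ and $\mu$ from $(\theta(T_n))$. This is a scenery reconstruction problem in the spirit of \cite{DL,Gro}, but with an unknown step distribution. Kumar \cite{Kum} estimates a bandlimited function from an unknown renewal sample by letting the sampling rate tend to infinity and treating the samples as equidistant. Our rate is fixed, and an almost equidistant grid is produced instead by conditioning on the observable event $\{|\theta(T_N)|>\eps\}$.

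Section 2 collects formulas for characteristic functions, and Section 3 treats renewal samples of a deterministic function. Statement (A) is proved in Section 4, and (B) and (C) in Section 5. Section 6 contains an application to estimation, and Section 7 lists what remains open.

\section{Preliminaries}

Let $\sigma_L^2$ be the Gaussian variance and $\nu_L$ the L\'evy measure of $L$. Since $L$ is centered, its law is determined by the finite measure
$$K(\dd x):=\sigma_L^2\,\delta_0(\dd x)+x^2\,\nu_L(\dd x)\,.$$
Writing $\ew(\e^{ivL_1})=\e^{\Psi(v)}$, the L\'evy-Khintchine formula gives
\begin{align}\label{Psi}
\Psi''(v)=-\int_\R\e^{ivx}K(\dd x)\,,\qquad \Psi'(v)=-v\int_\R\int_0^1\e^{iuvx}\rmd u\,K(\dd x)\,.
\end{align}
In particular $|\Psi'(v)|\le K(\R)|v|$, and $\Psi'(v)/v\to-\sigma_L^2$ as $|v|\to\infty$ by dominated convergence.

For $h\in L^2(\R)$ let $I(h):=\int_\R h(-s)\rmd L_s$, so that $X_t=I(f(t+\cdot))$. By Rajput and Rosi\'nski \cite{RR},
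\begin{align}\label{cf}
\ew(\e^{iI(h)})=\exp\int_\R\Psi(h(s))\rmd s\,.
\end{align}
Conditioning on the sampling times, we obtain for finite sums
\begin{align}\label{cfY}
\ew\exp\Big(i\sum_k u_kY_k\Big)=\ew\exp\int_\R\Psi\Big(\sum_k u_kf(s+T_k)\Big)\rmd s\,.
\end{align}
We write $\|\cdot\|$ for the norm of $L^2(\R)$. Integrals without a specified measure are Lebesgue integrals over $\R$.

\begin{lemma}\label{lemdiff}
Let $h\in L^2(\R)$ and $\phi(v):=\ew(\e^{ivI(f)})$. Then
\begin{align*}
\ew\big(I(h)\,\e^{ivI(f)}\big)&=-i\phi(v)\int h\,\Psi'(vf)\,,\\
\ew\big(I(h)^2\e^{ivI(f)}\big)&=-\phi(v)\bigg[\int h^2\,\Psi''(vf)+\Big(\int h\,\Psi'(vf)\Big)^2\bigg]\,.
\end{align*}
\end{lemma}

\begin{proof}
Apply (\ref{cf}) to $vf+wh$ and differentiate once and twice at $w=0$. The bounds $|\Psi'(v)|\le K(\R)|v|$ and $|\Psi''|\le K(\R)$ justify differentiating under the integral.
\end{proof}

For $k\in\N_0$ let $f_k(s):=\ew f(s-T_k)$, so that $\|f_k\|\le\|f\|$. Let $M_k$ be the image of the finite signed measure $f_k(s)f(s)\rmd s\,K(\dd x)$ under the map $(s,x)\mapsto xf(s)$. Note that $M_0(\{0\})=\sigma_L^2\|f\|^2$.

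\begin{lemma}\label{lemM}
The measure $M_k$ is determined by the law of $(Y_{-k},Y_0)$.
\end{lemma}

\begin{proof}
Conditioning on $T_{-k}$ and using Lemma \ref{lemdiff} gives
$$\ew(Y_{-k}\e^{ivY_0})\big/\ew(\e^{ivY_0})=-i\int f_k\,\Psi'(vf)\,.$$
By (\ref{Psi}), the derivative of the right-hand side is $i\int\e^{ivy}M_k(\dd y)$.
\end{proof}

From now on $(\wt f,\wt L,\wt W)$ is a second model, and all objects belonging to it carry a tilde. Unless stated otherwise, \emph{both $W$ and $\wt W$ satisfy} (\ref{S}).

\section{Renewal Samples of a Deterministic Function}

In this section we show that the law of $(\theta(T_k))_{k\in\N}$ determines $\theta$ and $\mu$ up to the unit of time. Let $F_N(x):=P(T_N\le x)$. By (\ref{S}), $F_N(x)>0$ for all $x>0$. All limits are taken as $N\to\infty$.

\begin{lemma}\label{lemratio}
If $a<b$ and $b>0$, then $NF_{N-1}(a)=o(P(T_N<b))$. In particular, $F_N(a)=o(P(T_N<b))$.
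\end{lemma}

\begin{proof}
Choose $0<\eta<\eta'$ with $a+2\eta'<b$ and $q:=P(\eta<W_1\le\eta')>0$. For $1\le i<j\le N$ let
$$E_{ij}:=\{W_i,W_j\in(\eta,\eta']\,,\ T_N-W_i-W_j\le a\}\,.$$
Then $P(E_{ij})=q^2F_{N-2}(a)$ and $E_{ij}\subset\{T_N<b\}$. On $\{T_N<b\}$ at most $b/\eta$ of the first $N$ waiting times exceed $\eta$, so at most $(b/\eta)^2$ of the events $E_{ij}$ occur. Hence
$$\binom N2q^2F_{N-2}(a)\le(b/\eta)^2P(T_N<b)\,,$$
and the claim follows from $F_N\le F_{N-1}\le F_{N-2}$.
\end{proof}

Call a non-empty bounded Borel set $U\subset(0,\infty)$ \emph{thick} if $U\cap(a,\infty)$ contains a non-empty open interval for every $a<\sup U$. The next lemma says that, given $T_N\in U$, the sampling times form an almost equidistant grid on $[0,\sup U]$, whatever $\mu$ is.

\begin{lemma}\label{lemgrid}
Let $U$ be thick and $R:=\sup U$. Then $P(T_N\in U)>0$ for large $N$, and the following statements hold.

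\noindent(a) $NF_{N-1}(a)=o(P(T_N\in U))$ for every $a<R$.

\noindent(b) Conditionally on $\{T_N\in U\}$, we have $\max_{1\le i\le N}W_i\to0$ and $T_{\lfloor tN\rfloor}\to tR$ in probability, for every $t\in[0,1]$.
\end{lemma}

\begin{proof}
(a) Choose a non-empty interval $(a_1,b_1)\subset U$ with $a_1\ge a$. By Lemma \ref{lemratio},
$$P(T_N\in U)\ge P(T_N<b_1)-F_N(a_1)=(1-o(1))P(T_N<b_1)\,.$$
This gives the positivity, and a second application of Lemma \ref{lemratio} gives (a).

(b) For $\delta>0$, both $P(T_N\le R-\delta)$ and $P(T_N\le R,\ \max_iW_i>\delta)$ are at most $NF_{N-1}(R-\delta)$. By (a), $T_N\to R$ and $\max_iW_i\to0$ in conditional probability.

Let $\ew_N$ denote the conditional expectation. For $k\le N$ we can write $T_k-\frac kNT_N=\sum_{i=1}^N\alpha_iW_i$ with $|\alpha_i|\le1$ and $\sum_i\alpha_i=0$. As $W_1,\dots,W_N$ remain exchangeable under the conditioning,
\begin{align*}
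\ew_N\Big(T_k-\frac kNT_N\Big)^2&=\sum_{i=1}^N\alpha_i^2\,\big(\ew_N(W_1^2)-\ew_N(W_1W_2)\big)\\
&\le\ew_N\Big(\sum_{i=1}^NW_i^2\Big)\le R\,\ew_N\big(\max_iW_i\big)\to0\,.
\end{align*}
Taking $k=\lfloor tN\rfloor$ completes the proof.
\end{proof}

We now compare the time units of the two models. Call a pair $(R,\wt R)$ of positive numbers \emph{matched} if
$$F_N(a)=O\big(\wt F_N(\wt b)\big)\quad\text{and}\quad\wt F_N(\wt a)=O\big(F_N(b)\big)$$
whenever $a<R<b$ and $\wt a<\wt R<\wt b$. This notion depends only on $\mu$ and $\wt\mu$.

\begin{lemma}\label{lemmatch}
All matched pairs have the same ratio $c=R/\wt R$. If $\mu=\wt\mu$, then $c=1$.
\end{lemma}

\begin{proof}
We first show that if $(R,\wt R)$ is matched, then so is $(R/k,\wt R/k)$ for every $k\in\N$. Let $a<R/k$ and $\wt R/k<x<\wt b$. Condition on $\{\wt T_{kN}\le kx\}$. By Lemma \ref{lemgrid} (b), each of the $k$ increments $\wt T_{jN}-\wt T_{(j-1)N}$ tends to $x$ in probability. Hence $\wt F_{kN}(kx)\le2\wt F_N(\wt b)^k$ for large $N$, and
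$$F_N(a)^k\le F_{kN}(ka)=O\big(\wt F_{kN}(kx)\big)=O\big(\wt F_N(\wt b)^k\big)\,.$$
The other relation follows by symmetry.

Suppose now that $(R_1,\wt R_1)$ and $(R_2,\wt R_2)$ are matched and $R_1/\wt R_1<R_2/\wt R_2$. Choose $k,l\in\N$ with $R_1/R_2<k/l<\wt R_1/\wt R_2$, and then numbers $a,b,x$ with
$$R_1/k<b<a<R_2/l\,,\qquad\wt R_2/l<x<\wt R_1/k\,.$$
By the first part, $F_N(a)=O(\wt F_N(x))$ and $\wt F_N(x)=O(F_N(b))$. Since $b<a$, this contradicts Lemma \ref{lemratio}. Finally, if $\mu=\wt\mu$, then $(1,1)$ is matched.
\end{proof}

A \emph{profile} is a function $\theta\colon(0,\infty)\to\R$ which tends to zero at infinity, has at most countably many discontinuities, and is continuous from at least one side at every point. For a profile and $\eps>0$, the set $U_\eps:=\{t>0\colon|\theta(t)|>\eps\}$ is either empty or thick.

\begin{proposition}\label{propshape}
Let $\theta$ and $\wt\theta$ be profiles with
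$$(\theta(T_k))_{k\in\N}\eqd(\wt\theta(\wt T_k))_{k\in\N}\,.$$
Then either both vanish identically, or a matched pair exists and, with $c$ as in Lemma \ref{lemmatch}, $\wt\theta(t)=\theta(ct)$ for all but countably many $t>0$.
\end{proposition}

\begin{proof}
We have $P(T_N\in U_\eps)=P(\wt T_N\in\wt U_\eps)$ for all $N$. By Lemma \ref{lemgrid}, the sets $U_\eps$ and $\wt U_\eps$ are therefore both empty or both thick. Suppose they are thick, with suprema $R_\eps$ and $\wt R_\eps$. For $a<R_\eps$, Lemma \ref{lemgrid} (a) gives
$$F_N(a)=o(P(T_N\in U_\eps))=o\big(\wt F_N(\wt R_\eps)\big)\,.$$
By symmetry $(R_\eps,\wt R_\eps)$ is matched, and so $R_\eps=c\wt R_\eps$.

Let $t\in(0,1)$. The conditional law of $\theta(T_{\lfloor tN\rfloor})$ given $\{|\theta(T_N)|>\eps\}$ coincides with its counterpart in the second model. By Lemma \ref{lemgrid} (b), it converges to the point mass at $\theta(tR_\eps)$ if $\theta$ is continuous at $tR_\eps$. Hence $\wt\theta(s)=\theta(cs)$ for all but countably many $s<\wt R_\eps$. Now let $\eps\downarrow0$ along a sequence. For $s>\sup_\eps\wt R_\eps$ both sides vanish.
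\end{proof}

It remains to recover $\mu$. Let $\tau\in(0,\infty]$. We call a function \emph{piecewise strictly monotone on} $[0,\tau)$ if for every $t\in[0,\tau)$ it is strictly monotone on some interval $[t,t+\eta)$ with $\eta>0$.

\begin{proposition}\label{propgap}
Let $\theta$ be a profile with $\theta(0):=\theta(0+)=1$ and $\sup_{t\ge\delta}|\theta(t)|<1$ for all $\delta>0$, which is piecewise strictly monotone on $[0,\tau)$. If
$$(\theta(T_k))_{k\in\N}\eqd(\theta(\wt T_k))_{k\in\N}\,,$$
then $\mu=\wt\mu$ on $(0,\tau)$.
\end{proposition}

\begin{proof}
Let $\zeta:=\mu-\wt\mu$, and suppose that the smallest point $x_0$ of its support exists and is less than $\tau$. For all sufficiently small $x>0$, the assumptions imply that $\theta(w)\ge\theta(x)$ if and only if $w\le x$. Since $\theta(W_1)\eqd\theta(\wt W_1)$, it follows that $x_0>0$.

Choose $\eta>0$ such that $\theta$ is strictly monotone on $J:=[x_0,x_0+\eta)$ and $\theta>\sup_{t\ge x_0}|\theta(t)|$ on $(0,\eta)$. There is a Borel function $\varphi$ with $|\varphi|\le1$, vanishing outside $\theta(J)$, such that $\varphi\circ\theta=\dd\zeta/\dd|\zeta|$ on $J$. By the choice of $\eta$, we have $\varphi\circ\theta=0$ on $(0,\eta)$. As $\theta$ has at most one zero in $J$, we can fix $\eps>0$ with $R:=\sup U_\eps>x_0+\eta/2$. Put
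$$a:=R-x_0-\eta\,,\qquad b:=R-x_0-\eta/2>0\,,\qquad q_N(t):=P(t+T_N\in U_\eps)\,,$$
and define $\wt q_N$ with $\wt T_N$ in place of $T_N$.

The expectation of $\varphi(\theta(T_1))\ind{\{|\theta(T_{N+1})|>\eps\}}$ is the same in both models, that is, $\int(\varphi\circ\theta)q_N\rmd\mu=\int(\varphi\circ\theta)\wt q_N\rmd\wt\mu$. Rearranging gives
\begin{align}\label{split}
\int_Jq_N\rmd|\zeta|=-\int_{[x_0+\eta,\infty)}(\varphi\circ\theta)\,q_N\rmd\zeta+\int_{[\eta,\infty)}(\varphi\circ\theta)(\wt q_N-q_N)\rmd\wt\mu\,.
\end{align}
The first term on the right is at most $2F_N(a)$ in modulus. Since $\mu=\wt\mu$ on $(0,x_0)$, the outcomes in which all $N$ waiting times are less than $x_0$ contribute equally to $q_N$ and $\wt q_N$. Hence
$$|\wt q_N(t)-q_N(t)|\le NF_{N-1}(a)+N\wt F_{N-1}(a)\quad\text{for }t\ge\eta\,.$$
For the same reason, and by Lemma \ref{lemgrid} (b),
$$\wt F_N(b)\sim P\big(\wt T_N\le b,\ \max_{1\le i\le N}\wt W_i<x_0\big)\le F_N(b)\,.$$
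Lemma \ref{lemratio} now shows that the right-hand side of (\ref{split}) is $o(F_N(b))$.

On the other hand, for $t\in[x_0,x_0+\eta/2)$ the set $(U_\eps-t)\cap(0,\infty)$ is thick with supremum $R-t>b$. Thus $q_N(t)/F_N(b)\to\infty$ by Lemma \ref{lemgrid} (a). Since $|\zeta|([x_0,x_0+\eta/2))>0$, Fatou's lemma shows that the left-hand side of (\ref{split}), divided by $F_N(b)$, tends to infinity. This is a contradiction.
\end{proof}

\section{The Autocorrelation Function}

In this section $L$ has a Gaussian component, while the kernel and the jumps of $L$ are unrestricted. The autocorrelation function of $X$ is
$$\rho(t):=\|f\|^{-2}\int_\R f(s)f(s+t)\rmd s\,.$$
It is even and continuous, and it vanishes at infinity. Moreover $|\rho(t)|<1$ for $t\ne0$, because equality in the Cauchy-Schwarz inequality would make $|f|$ periodic.

\begin{theorem}\label{thmA}
Let $(f,L,W)$ and $(\wt f,\wt L,\wt W)$ be models satisfying (\ref{S}), with $\sigma_L^2>0$. If $Y\eqd\wt Y$, then there is a constant $c>0$ with the following properties.

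\noindent(a) $\wt\rho(t)=\rho(ct)$ for all $t\in\R$. If $L$ is a Brownian motion, then $(\wt X_t)_{t\in\R}\eqd(X_{ct})_{t\in\R}$.

\noindent(b) If $\wt\mu=\mu$, then $c=1$.

\noindent(c) If $\rho$ is piecewise strictly monotone on $[0,\tau)$, then the laws of $c\wt W_1$ and $W_1$ agree on $(0,\tau)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemM}, the number $\kappa:=\sigma_L^2\|f\|^2=M_0(\{0\})>0$ is the same in both models. Fix $u_1,\dots,u_n\in\R$ and let $g:=\sum_{k=1}^nu_kf(\cdot+T_k)$. This random function satisfies $\|g\|\le\|f\|\sum_k|u_k|$. By (\ref{cfY}),
$$\frac{\ew\exp\big(ivY_0+iv^{-1}\sum_{k=1}^nu_kY_k\big)}{\ew\exp(ivY_0)}=\ew\exp\int_\R\int_0^1\frac{g(s)}v\,\Psi'\Big(vf(s)+\frac{wg(s)}v\Big)\rmd w\rmd s\,.$$
For $v\ge1$ the integrand is bounded in modulus by $K(\R)(|fg|+g^2)$. As $v\to\infty$, it converges to $-\sigma_L^2fg$. Where $f\ne0$ this follows from $\Psi'(x)/x\to-\sigma_L^2$, and where $f=0$ it follows from $|\Psi'(x)|\le K(\R)|x|$. Applying dominated convergence twice, we see that the ratio tends to
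$$\ew\exp\Big(-\kappa\sum_{k=1}^nu_k\,\rho(T_k)\Big)\,.$$
The same holds in the second model. Since bounded random vectors are determined by their Laplace transforms, $(\rho(T_k))_{k\in\N}\eqd(\wt\rho(\wt T_k))_{k\in\N}$.

Proposition \ref{propshape} and continuity give $\wt\rho=\rho(c\,\cdot)$, and Lemma \ref{lemmatch} gives (b). If $L$ is a Brownian motion, then $\wt M_0=M_0$ is concentrated at zero, so $\wt L$ is a Brownian motion too. Both processes are then centered Gaussian with the same variance, which proves (a). Finally $(\rho(T_k))_{k\in\N}\eqd(\rho(c\wt T_k))_{k\in\N}$, and (c) follows from Proposition \ref{propgap}.
\end{proof}

\begin{corollary}\label{cor}
For an arbitrary law $\mu$ on $(0,\infty)$ the following are equivalent.

\noindent(i) Any two Gaussian moving averages whose samples with waiting time law $\mu$ have the same distribution are equal in distribution.

\noindent(ii) Condition (\ref{S}) holds.
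\end{corollary}

\begin{proof}
That (ii) implies (i) is Theorem \ref{thmA} (a) and (b). For the converse we use processes of short range, as in \cite{SrS}. Suppose that $W_1\ge d>0$ a.s., and let
\begin{align}\label{counter}
f(t):=(1-t/d)\ind{[0,d)}(t)\,,\qquad\wt f(t):=\max(1-2|t|/d,\,0)\,,
\end{align}
with the same $L$ and $W$. Both kernels are supported by intervals of length $d$, so $Y$ and $\wt Y$ are i.i.d.\ sequences. Their marginals agree by (\ref{cf}), because $\int\Psi(vf)=d\int_0^1\Psi(vy)\rmd y=\int\Psi(v\wt f)$. However, $1-\rho(t)\sim3|t|/(2d)$ and $1-\wt\rho(t)=O(t^2)$ as $t\to0$. So the two processes differ, even after a change of the time unit.
\end{proof}

\begin{remark}\label{alias}
The autocovariances of $Y$ do not suffice, even if $\mu$ is known. The following example is of the type found in \cite{SS}. Let $W_1$ be gamma distributed with shape $5$ and rate $1$, so that $\ew(\e^{-zT_n})=(1+z)^{-5n}$. Put $z:=4\e^{2\pi i/5}-1$, which has positive real part. Then $\rho(t)=\e^{-3|t|}$ and $\wt\rho(t)=\operatorname{Re}\e^{-z|t|}$ are autocorrelation functions of Gaussian moving averages, and
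$$\ew\rho(T_n)=4^{-5n}=\ew\wt\rho(T_n)\quad\text{for all }n\in\N\,.$$
Thus an OU process and a weakly damped oscillation give samples with identical autocorrelations. By Theorem \ref{thmA}, the laws of the two samples differ.
\end{remark}

\section{The Kernel and the Driving Process}

We now let $L$ have jumps and recover the kernel itself. We say that $f$ has a \emph{single peak} if it is c\`adl\`ag, vanishes at $\pm\infty$, and satisfies
\begin{align}\label{peak}
f(0)=1\,,\qquad f(0-)>-1\,,\qquad\sup_{|t|\ge\delta}|f(t)|<1\quad\text{for all }\delta>0\,.
\end{align}
The position and the height of the peak are normalizations. The kernel may be two-sided, change sign, and have infinitely many lower local extrema. We consider models satisfying the following assumption.
\begin{itemize}
\item[(P)] $\nu_L\ne0$, $\ew|L_1|^p<\infty$ for all $p>0$, and $f$ has a single peak. Moreover, $f$ is continuous outside $0$ or $\mu$ has no atoms.
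\end{itemize}
The last requirement ensures that $T_k$ is a.s.\ a continuity point of $f$ for $k\ne0$.

We need a moment inequality first. To avoid cancellations between odd cumulants we symmetrize. Let $L^*$ be an independent copy of $L$, let $X^*$ be the corresponding moving average, and put
$$Z:=X_0-X_0^*\,,\qquad m_q:=\ew(Z^q)\,.$$
The measure $K^\circ$ associated with $L-L^*$ is given by $K^\circ(B)=K(B)+K(-B)$. Under (P), the numbers $b_j:=\int x^{2j}K^\circ(\dd x)$, $j\in\N_0$, are finite and positive.

\begin{lemma}\label{lemmom}
Assume (P), and for $n\in\N$ let
$$p_n(y):=\sum_{j=0}^n\binom{2n+1}{2j+1}b_j\,m_{2n-2j}\,y^{2j}\,.$$
Then, for every bounded $h\in L^2(\R)$,
$$m_{2n+2}=\int f^2\,p_n(f)\qquad\text{and}\qquad\ew\big(I(h)^2Z^{2n}\big)\le\int h^2\,p_n(f)\,.$$
\end{lemma}

\begin{proof}
For $y\in\R$ define the commuting operators
$$S_yG(z):=\int_\R G(z+xy)\,K(\dd x)\,,\qquad A_yG(z):=\int_\R\int_0^1G(z+uxy)\rmd u\,K(\dd x)\,,$$
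and define $S_y^\circ$ and $A_y^\circ$ with $K^\circ$ in place of $K$. We claim that for every polynomial $G$
\begin{align}
\ew(ZG(Z))&=\int_\R f(s)^2\,\ew\big(A^\circ_{f(s)}G'(Z)\big)\rmd s\,,\label{st1}\\
\ew\big(I(h)^2G(Z)\big)&=\int_\R h(s)^2\,\ew\big(S_{f(s)}G(Z)\big)\rmd s\nonumber\\
&\quad+\int_\R\int_\R(hf)(s)\,(hf)(r)\,\ew\big(A_{f(s)}A_{f(r)}G''(Z)\big)\rmd r\rmd s\,.\label{st2}
\end{align}
The first is a known covariance identity for infinitely divisible laws, cf.\ \cite{HPS}. To prove both, take $G(z)=\e^{ivz}$. By (\ref{Psi}), $S_yG=-\Psi''(vy)G$ and $yA_yG'=-i\Psi'(vy)G$. Hence (\ref{st1}) is the first formula of Lemma \ref{lemdiff} for $L-L^*$ and $h=f$, and (\ref{st2}) is the second formula multiplied by $\ew(\e^{-ivX_0^*})$. Since $f$ and $h$ are bounded and all moments are finite, we may differentiate repeatedly at $v=0$. This proves the claim.

From now on let $G(z)=z^{2n}$. The odd moments of $K^\circ$ vanish, so the binomial theorem gives
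$$p_n(y)=(2n+1)\,\ew\big(A_y^\circ G(Z)\big)\,.$$
Thus (\ref{st1}), applied to $z^{2n+1}$, is the asserted formula for $m_{2n+2}$.

Since $G\ge0$, $G''\ge0$ and $K\le K^\circ$, the expectations on the right of (\ref{st2}) are non-negative, and they do not decrease when $S,A$ are replaced by $S^\circ,A^\circ$. Further,
$$2\,|(hf)(s)\,(hf)(r)|\le h(s)^2f(r)^2+f(s)^2h(r)^2\,.$$
By symmetry in $s$ and $r$ we get $\ew(I(h)^2Z^{2n})\le\int h^2\pi(f)$, where
\begin{align*}
\pi(y)&:=\ew\big(S_y^\circ G(Z)\big)+\int_\R f(r)^2\,\ew\big(A^\circ_{f(r)}A_y^\circ G''(Z)\big)\rmd r\\
&=\ew\big(S_y^\circ G(Z)+Z\,A_y^\circ G'(Z)\big)\,.
\end{align*}
The last step is (\ref{st1}) for the polynomial $A_y^\circ G'$. Finally, the elementary identity
$$(z+w)^{2n}+z\int_0^12n(z+uw)^{2n-1}\rmd u=(2n+1)\int_0^1(z+uw)^{2n}\rmd u$$
shows that $\pi=p_n$.
\end{proof}

The lemma allows us to read off the kernel at the sampling times. Define probability measures $Q_n$ by
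$$\frac{\dd Q_n}{\dd P}:=\frac{g_n(Y_0)}{\ew g_n(Y_0)}\,,\qquad g_n(x):=x^2\,\ew(x-X_0^*)^{2n}\,.$$
The function $g_n$ depends only on the law of $Y_0$, and $Q_n(Y_0=0)=0$.

\begin{proposition}\label{proptilt}
Assume (P). As $n\to\infty$, the finite dimensional distributions of $(Y_k/Y_0)_{k\in\Z}$ under $Q_n$ converge weakly to those of $(f(T_k))_{k\in\Z}$ under $P$.
\end{proposition}

\begin{proof}
Let $t$ be a continuity point of $f$ and put $h:=f(t+\cdot)-f(t)f$, so that $I(h)=X_t-f(t)X_0$. From $Z^2\le2X_0^2+2(X_0^*)^2$ and symmetry we get $m_{2n+2}\le4\ew(X_0^2Z^{2n})=4\ew g_n(Y_0)$. Lemma \ref{lemmom} therefore gives
\begin{align}\label{avg}
\ew_{Q_n}\Big(\frac{X_t}{X_0}-f(t)\Big)^2\le\frac{4\,\ew(I(h)^2Z^{2n})}{m_{2n+2}}\le4\sum_{j=0}^nw_{n,j}\,r_j\,,
\end{align}
where
$$r_j:=\frac{\int h^2f^{2j}}{\int f^{2j+2}}\,,\qquad w_{n,j}:=\binom{2n+1}{2j+1}\,b_j\,\frac{m_{2n-2j}}{m_{2n+2}}\int f^{2j+2}\,.$$
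The weights $w_{n,j}$ are positive, and they sum to one by the same lemma. So the right-hand side of (\ref{avg}) tends to zero once we show that $r_j\to0$ as $j\to\infty$, and that $w_{n,j}\to0$ as $n\to\infty$ for each fixed $j$.

By (\ref{peak}), $|f(s)|\to1$ forces $s\to0$ and $f(s)\to1$, and hence $h(s)\to0$. Given $\eps>0$, choose $1/2<\beta<\beta_1<1$ such that $|h|\le\eps$ on $\{|f|>\beta\}$. The set $\{|f|>\beta_1\}$ has positive Lebesgue measure $V$, and
$$r_j\le4\eps^2+\frac{\beta^{2j}\|h\|^2}{\beta_1^{2j+2}\,V}\,.$$
Hence $r_j\to0$.

Next fix $j$. The inequality $w_{n,j+1}\le1$ and $b_{j+1}>0$ give $m_{2n-2j-2}/m_{2n+2}=O(n^{-2j-3})$. This is where $\nu_L\neq0$ is used. By H\"older's inequality,
$$\frac{m_{2n-2j}}{m_{2n+2}}\le\Big(\frac{m_{2n-2j-2}}{m_{2n+2}}\Big)^{\frac{j+1}{j+2}}=O\big(n^{-2j-1-\frac1{j+2}}\big)\,.$$
Thus $w_{n,j}=O(n^{-1/(j+2)})$, and (\ref{avg}) tends to zero.

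The density of $Q_n$ is a function of $Y_0=X_0$. Under $Q_n$ the sampling times therefore keep their law and remain independent of $X$. Conditioning on $T_k$ and using dominated convergence, we obtain
$$\ew_{Q_n}\min\big(1,\,|Y_k/Y_0-f(T_k)|^2\big)\to0$$
for $k\ne0$. For $k=0$ the left-hand side vanishes. The assertion follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmB}
Let $(f,L,W)$ and $(\wt f,\wt L,\wt W)$ be models satisfying (\ref{S}) and (P). If $Y\eqd\wt Y$, then there is a constant $c>0$ with the following properties.

\noindent(a) $\wt f(t)=f(ct)$ for all $t\in\R$, and $\wt L_1\eqd L_c$. In particular, $(\wt X_t)_{t\in\R}\eqd(X_{ct})_{t\in\R}$.

\noindent(b) If $\wt\mu=\mu$, then $c=1$.

\noindent(c) If $f$ is piecewise strictly monotone on $[0,\tau)$, then the laws of $c\wt W_1$ and $W_1$ agree on $(0,\tau)$. For $\tau=\infty$ the second model is thus equal in law to the rescaled model (\ref{scale}).
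\end{theorem}

\begin{proof}
The functions $g_n$ are the same in both models, so Proposition \ref{proptilt} yields
\begin{align}\label{ident}
(f(T_k))_{k\in\Z}\eqd(\wt f(\wt T_k))_{k\in\Z}\,.
\end{align}
The restrictions of $f$ and $\wt f$ to $(0,\infty)$ are non-zero profiles. By Proposition \ref{propshape}, a matched pair exists and $\wt f(t)=f(ct)$ for all but countably many $t>0$. The proposition also applies to the profiles $f(-\,\cdot)$ and $\wt f(-\,\cdot)$ and the sequences $(-T_{-k})_{k\in\N}$ and $(-\wt T_{-k})_{k\in\N}$. These have the same waiting time laws $\mu$ and $\wt\mu$, so by Lemma \ref{lemmatch} the constant $c$ is the same. By right-continuity, $\wt f=f(c\,\cdot)$ everywhere. Lemma \ref{lemmatch} also gives (b).

Rescale the second model by $1/c$ as in (\ref{scale}). Then $\wt f=f$, and (c) follows from (\ref{ident}) and Proposition \ref{propgap}. It remains to show that now $\wt K=K$. By Lemma \ref{lemM} we have $\wt M_0=M_0$, and in particular $\wt K(\{0\})=K(\{0\})$. For $z>0$,
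\begin{align*}
\int|y|^zM_0(\dd y)&=\int|f|^{z+2}\cdot\int|x|^zK(\dd x)\,,\\
\int\sgn(y)|y|^zM_0(\dd y)&=\int\sgn(f)|f|^{z+2}\cdot\int\sgn(x)|x|^zK(\dd x)\,.
\end{align*}
By (\ref{peak}), $\inf f>-1$ and $f(0+)=1$, so both factors involving $f$ are positive for large $z$. Hence, for all large $z$, the integrals of $|x|^z$ with respect to $K$ and $\wt K$ agree on each of the half-lines $(0,\infty)$ and $(-\infty,0)$. These integrals are two-sided Laplace transforms in the variable $\log|x|$, and the uniqueness theorem gives $\wt K=K$.
\end{proof}

\begin{remark}
(a) After normalization, the following kernels have a single peak and are piecewise strictly monotone on $[0,\infty)$: the OU kernel, the gamma kernels $t^\alpha\e^{-at}\ind{[0,\infty)}(t)$ with $\alpha>0$, the fractional noise kernels $t_+^d-(t-1)_+^d$ with $0<d<1/2$, and every causal continuous time ARMA kernel whose modulus has a unique maximizer. Admissible driving processes include the centered gamma, normal inverse Gaussian and variance gamma processes. Since no exponential moment is needed, lognormal jumps are allowed too.

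\noindent(b) The kernels in (\ref{counter}) have a single peak, and the argument given there works for any $L$. So the theorem fails for every $\mu$ that violates (\ref{S}).
\end{remark}

For regularly varying jumps, a large value of $X_0$ need not come from the peak of the kernel, cf.\ Fasen \cite{Fas05}, and the above method is not available. For monotone kernels, such as the OU kernel, a different argument needs only a finite variance. It uses Mellin transforms, as Belomestny, Panov and Woerner \cite{BPW} do for a known kernel and equidistant sampling.

\begin{theorem}\label{thmC}
Let $(f,L,W)$ and $(\wt f,\wt L,\wt W)$ be models satisfying (\ref{S}), with non-zero L\'evy measures. Assume that both kernels vanish on $(-\infty,0)$, are right-continuous and non-increasing on $[0,\infty)$, and equal $1$ at $0$. If $(Y_0,Y_k)\eqd(\wt Y_0,\wt Y_k)$ for all $k\in\N$, then there is a constant $c>0$ such that (a) and (b) of Theorem \ref{thmB} hold. If $f$ is strictly decreasing on $[0,\infty)$, then also $c\wt W_1\eqd W_1$.
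\end{theorem}

\begin{proof}
By (\ref{cfY}) we have $(Y_{-k},Y_0)\eqd(Y_0,Y_k)$, so Lemma \ref{lemM} gives $M_k=\wt M_k$ for all $k\in\N_0$. Let $\lambda_k$ be the image of $f_k(s)f(s)\rmd s$ under $f$. This is a finite positive measure on $(0,1]$. Its Mellin transform $\ell_k(z):=\int y^z\lambda_k(\dd y)$ is continuous on $\{\operatorname{Re}z\ge0\}$ and holomorphic in the interior. By the reflection principle, such a function vanishes identically if it vanishes on a segment of the imaginary axis.

With $r(u):=\int_{x\ne0}|x|^{iu}K(\dd x)$ we have
$$r(u)\,\ell_k(iu)=\int_{y\ne0}|y|^{iu}M_k(\dd y)=\wt r(u)\,\wt\ell_k(iu)\,,\quad u\in\R\,.$$
Combining this with the case $k=0$, and using that $r\ne0$ near $0$, we obtain
\begin{align}\label{mellin}
\ell_k\,\wt\ell_0=\wt\ell_k\,\ell_0
\end{align}
on a segment of the imaginary axis, and hence everywhere. In other words, $\lambda_k\circledast\wt\lambda_0=\wt\lambda_k\circledast\lambda_0$, where $\circledast$ denotes multiplicative convolution.

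For $\eps\in(0,1)$ let $R_\eps:=\sup\{s\colon f(s)>\eps\}\in(0,\infty)$. Then $\lambda_k((\eps,1])=\int_0^{R_\eps}f_kf$, and for $0<a<R_\eps$
\begin{align}\label{twosided}
\eps\,F_k(a)\int_0^{R_\eps-a}f(s)\rmd s\le\lambda_k((\eps,1])\le R_\eps\,F_k(R_\eps)\,.
\end{align}
Given such an $a$, choose $\eps_1\in(\eps,1)$ with $a<R_{\eps_1}$. Since all measures involved live on $(0,1]$,
$$\lambda_k((\eps_1,1])\;\wt\lambda_0((\eps/\eps_1,1])\le(\lambda_k\circledast\wt\lambda_0)((\eps,1])=(\wt\lambda_k\circledast\lambda_0)((\eps,1])\le\wt\lambda_k((\eps,1])\,\|f\|^2\,.$$
The factor $\wt\lambda_0((\eps/\eps_1,1])$ is positive because $\wt f(0+)=1$. Together with (\ref{twosided}) this gives $F_k(a)=O(\wt F_k(\wt R_\eps))$ as $k\to\infty$. By symmetry, $(R_\eps,\wt R_\eps)$ is matched. Lemma \ref{lemmatch} shows that $R_\eps=c\wt R_\eps$ for all $\eps\in(0,1)$, with $c=1$ if $\wt\mu=\mu$. By monotonicity and right-continuity, $\wt f=f(c\,\cdot)$.

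Rescale the second model by $1/c$, so that $\wt f=f$ and $\wt\ell_0=\ell_0$. Integrating $|y|^{iu}$ with respect to $M_0=\wt M_0$ over either open half-line $H$ gives
$$\ell_0(iu)\int_H|x|^{iu}K(\dd x)=\ell_0(iu)\int_H|x|^{iu}\wt K(\dd x)\,.$$
Since $\ell_0(iu)\ne0$ for a dense set of $u$, continuity and Fourier uniqueness give $K=\wt K$ on $H$. The atoms at zero agree as before. Finally, (\ref{mellin}) now yields $\lambda_1=\wt\lambda_1$. If $f$ is strictly decreasing on $[0,\infty)$, this means that $f*\mu=f*\wt\mu$ almost everywhere. Taking Laplace transforms gives $\mu=\wt\mu$.
\end{proof}

\section{An Application to Estimation without Time Stamps}

In this section we estimate the model from one stretch $Y_1,\dots,Y_n$. We identify a model with the parameter $\vartheta=(f,K,\mu)$, and use the $L^2$-topology for $f$ and weak convergence for $K$ and $\mu$.

Let $\Theta$ be a compact set of models which either all satisfy the assumptions of Theorem \ref{thmB} or all satisfy those of Theorem \ref{thmC}. We fix the unit of time by requiring $\|f\|=1$ on $\Theta$. The set $\Theta$ may be infinite dimensional. For example, one can combine the normalized gamma kernels with $\alpha\in[0,C]$, all measures $K$ with $\int\e^{|x|/C}K(\dd x)\le C$ and $\int x^2K(\dd x)\ge1/C$, and all laws $\mu$ whose distribution function lies between two fixed continuous distribution functions on $(0,\infty)$ satisfying (\ref{S}).

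Let $\phi_{\vartheta,d}$ be the characteristic function of $(Y_1,\dots,Y_d)$ under $\vartheta$, as given by (\ref{cfY}). Let $\Gamma_d$ be the standard normal law on $\R^d$, and put
\begin{align*}
\widehat\phi_{n,d}(u)&:=\frac1n\sum_{j=0}^{n-d}\exp\Big(i\sum_{k=1}^du_kY_{j+k}\Big)\,,\\
D_n(\vartheta)&:=\sum_{d=1}^\infty2^{-d}\int_{\R^d}\big|\widehat\phi_{n,d}-\phi_{\vartheta,d}\big|\rmd\Gamma_d\,,
\end{align*}
where empty sums are zero. Let $\widehat\vartheta_n=(\widehat f_n,\widehat K_n,\widehat\mu_n)$ be the first element of a fixed dense sequence in $\Theta$ with $D_n(\widehat\vartheta_n)<\inf_\Theta D_n+1/n$.

\begin{theorem}
Let the true model $\vartheta_0=(f,K,\mu)$ belong to $\Theta$. Then $\widehat\vartheta_n$ is well defined and, almost surely, $\widehat f_n\to f$ in $L^2(\R)$ and $\widehat K_n\to K$ weakly. Moreover, $\widehat\mu_n\to\mu$ weakly almost surely if $f$ is piecewise strictly monotone on $[0,\infty)$ in the setting of Theorem \ref{thmB}, or strictly decreasing on $[0,\infty)$ in the setting of Theorem \ref{thmC}.
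\end{theorem}

\begin{proof}
We first show that $\phi_{\vartheta,d}(u)$ is continuous in $\vartheta$. Let $\vartheta^{(j)}\to\vartheta^{(\infty)}$ in $\Theta$. By Skorokhod's representation we may assume that the sampling times converge a.s. Then $g^{(j)}:=\sum_ku_kf^{(j)}(\cdot+T_k^{(j)})$ converges to $g^{(\infty)}$ in $L^2(\R)$ a.s. By (\ref{Psi}), $\Psi^{(j)}\to\Psi^{(\infty)}$ pointwise and
$$|\Psi^{(j)}(x)-\Psi^{(j)}(y)|\le C'(|x|+|y|)\,|x-y|$$
with $C'$ independent of $j$. Hence $\int\Psi^{(j)}(g^{(j)})\to\int\Psi^{(\infty)}(g^{(\infty)})$ a.s., and bounded convergence in (\ref{cfY}) gives the continuity. In particular $D_n$ is continuous, so $\widehat\vartheta_n$ is well defined.

Next we show that $D_n(\vartheta_0)\to0$ a.s. Let $Y^{(m)}$ be the sample of the moving average with kernel $f\ind{[-m/2,m/2]}$. By Propositions 2.1 and 2.2 of \cite{BC}, the sequences $Y$ and $Y^{(m)}$ are strictly stationary, and $Y^{(m)}$ is strongly mixing. By the ergodic theorem, $\widehat\phi_{n,d}(u)$ converges a.s.\ and in $L^1$, and the corresponding limit for $Y^{(m)}$ is constant. As $\ew|Y_k-Y_k^{(m)}|^2=K(\R)\int_{|s|>m/2}f(s)^2\rmd s\to0$ uniformly in $k$, the limit for $Y$ is an $L^1$-limit of constants. It therefore equals its mean $\phi_{\vartheta_0,d}(u)$. Fubini's theorem and dominated convergence give $D_n(\vartheta_0)\to0$ a.s.

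On this event also $D_n(\widehat\vartheta_n)\to0$. By the triangle inequality and continuity, every limit point $\wt\vartheta\in\Theta$ of $(\widehat\vartheta_n)$ satisfies $\phi_{\wt\vartheta,d}=\phi_{\vartheta_0,d}$ for all $d$, and so produces the same law of $Y$. Theorem \ref{thmB} or \ref{thmC} applies, and $\|\wt f\|=\|f\|$ forces $c=1$. Thus $\wt f=f$ and $\wt K=K$, and $\wt\mu=\mu$ under the monotonicity assumption. Since $\Theta$ is compact, the theorem follows.
\end{proof}

\begin{remark}
For the OU process studied in \cite{BC}, Theorems \ref{thmA} and \ref{thmC} together cover every centered L\'evy process with finite positive variance. Under (\ref{S}), the values alone determine the laws of $aW_1$ and $L_{1/a}$. A single number that fixes the unit of time, such as a finite mean waiting time, then determines $a$, the law of $L$ and the law of $W_1$.
\end{remark}

\section{Conclusion}

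We have shown that, for large classes of L\'evy driven moving averages, a renewal sample without time stamps determines the law of the process up to the unit of time. The only requirement on the lengths of the waiting times is that they can be arbitrarily short.

Some structure of $X$ is indispensable. If $S$ is an independent two-sided subordinator with positive drift and finitely many jumps on bounded intervals, then the stationary process $(X_{S_t})$ sampled at $(T_n)$ gives the same data as $X$ sampled at the renewal sequence $(S_{T_n})$, and both schemes satisfy (\ref{S}).

Within the class of moving averages with jumps, our results do not cover unbounded kernels. Outside the setting of Theorem \ref{thmC}, they also leave open kernels with several peaks of maximal height and driving processes with only finitely many moments. Finally, we have not obtained rates of convergence. The proofs rest on rare events, so the optimal rates may well be slow.

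\end{document}
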